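# Vector Optimization with Variable Domination Structure: Optimality Conditions by Freezing the Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Durea, Strugariu and Tammer obtained necessary optimality conditions for two types of nondominated points of set-valued problems in Asplund spaces. They assume closed data, a common direction of the ordering cones, and normal compactness and qualification conditions. We prove both theorems, under the same assumptions, by one short argument. A cone-valued map with the Aubin property moves only to second order near its vertex, so the cone can be frozen at an Ekeland point, leaving a convex penalty function. The same estimate shows that the coderivative of the domination map can be deleted from both conclusions.

**Keywords** Variable domination structure · Nondominated point · Ekeland Variational Principle · Coderivative

**Mathematics Subject Classification** 49J53 · 49K27 · 90C29

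## 1 Introduction

In a problem with variable domination structure, the ordering cone depends either on the decision variable (type I, see [5]) or on the value of the objective (type II, see [2, 7, 12]). The main results of Durea, Strugariu and Tammer [6, Theorems 4.2 and 4.6] are multiplier rules for the two types. Related conditions are obtained in [2] by the Extremal Principle, and in [3, 7] with the help of scalarizing functionals. Approximate solutions are treated in [4].

Several proofs are given in [6]. The shortest applies the Extremal Principle to three sets in $X\times Y^2$, follows six dual sequences to the limit, and takes the sign of the multiplier from a lemma of [5]. Type II then requires a reduction to type I, coderivative formulae for two auxiliary maps, and a second run of the argument in $X\times Y^3$. The remaining independent proofs go through openness theorems and the alliedness of sets.

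Our aim is to replace these arguments by a single one, based on the estimate

$$d(v,P(z'))\le d(v,P(z))+L\|v\|\,\|z-z'\|$$

for the domination map $P$. The vectors $v$ that matter tend to zero, so replacing the moving cone by a fixed one only enlarges the small error term in Ekeland's principle. After that, it is irrelevant on which variable the cone depended. Only two dual sequences occur, and the same estimate gives the sign of the multiplier. We use three textbook theorems and no result of [5, 6].

Some ingredients are borrowed. Shifting the optimal value along a direction of the cone and applying Ekeland's principle to a distance is the fixed-cone scheme of Zheng and Ng [13]. The description of the Aubin property by distance functions goes back to Rockafellar [11]. The closing normal compactness argument is the usual one, as in [1, 6]. What we add is the use of the factor $\|v\|$ to freeze the cone.

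Section 2 lists the tools. Section 3 states the problem and proves the estimate. Section 4 contains the main proof and a comparison with [6], and Sect. 5 concludes.

## 2 Preliminaries

All spaces are real Asplund spaces. Thus bounded sequences in their duals have weak\* convergent subsequences. Finite products, which are again Asplund, carry the sum norm. We write $\overline B(x,r)$ for closed balls, $\overline B_X$ for the closed unit ball, $d(\cdot,A)$ for the distance to $A$, and $\partial$ for the subdifferential of convex analysis. For a cone $C\subseteq Y$, let $C^+:=\{y^*\in Y^*\mid y^*\ge0\text{ on }C\}$.

The following notions are those of [10]. The Fréchet normal cone $\widehat N(A,a)$ to a closed set $A$ at $a\in A$ consists of the functionals $a^*$ with $a^*(a'-a)\le o(\|a'-a\|)$ as $a'\to a$ in $A$. The limiting normal cone $N(A,\bar a)$ consists of the weak\* limits of sequences $a_n^*\in\widehat N(A,a_n)$ with $a_n\to\bar a$ in $A$. The set $A$ is *sequentially normally compact* (SNC) at $\bar a$ if every such sequence with weak\* limit $0$ tends to $0$ in norm.

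For a map $F:X\rightrightarrows Y$ with closed graph and $(\bar x,\bar y)\in\operatorname{Gr}F$, the coderivative is

$$D^*F(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,(\bar x,\bar y))\}.$$

The mixed coderivative $D_M^*F$ is obtained by requiring, in addition, that the $Y^*$-components of the approximating Fréchet normals converge in norm. The map $F$ is SNC at $(\bar x,\bar y)$ if its graph is. It is *partially* SNC (PSNC) there if, for Fréchet normals $(x_n^*,y_n^*)$ to $\operatorname{Gr}F$ at points tending to $(\bar x,\bar y)$, the relations $x_n^*\xrightarrow{*}0$ and $\|y_n^*\|\to0$ imply $\|x_n^*\|\to0$.

Here are the three results we use.

**Theorem 2.1 (Ekeland Variational Principle [8])** *Let $M$ be a closed subset of a Banach space and $f:M\to[0,\infty)$ be lower semicontinuous. If $t>0$ and $f(\bar w)\le t^2$, then there is $w\in M\cap\overline B(\bar w,t)$ that minimizes $f+t\|\cdot-w\|$ on $M$.*

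**Theorem 2.2 (Fuzzy sum rule, special case; [9], [10, Lemma 2.32])** *Let $M$ be a closed subset of an Asplund space $W$, and let $w$ be a local minimum point on $M$ of a continuous convex function $\varphi:W\to\mathbb R$. Then for every $\eta>0$ there are $a,b\in\overline B(w,\eta)$ with $b\in M$ and*

$$0\in\partial\varphi(a)+\widehat N(M,b)+\eta\overline B_{W^*}.$$

**Theorem 2.3 (Mordukhovich Criterion [10, Theorem 4.10])** *Let $P:Z\rightrightarrows Y$ be a closed-graph map between Asplund spaces, with $0\in P(\bar z)$. Then $P$ is PSNC at $(\bar z,0)$ and $D_M^*P(\bar z,0)(0)=\{0\}$ if and only if $P$ has the Aubin property around $(\bar z,0)$, that is, there are $\ell,\rho>0$ and an open neighborhood $V$ of $\bar z$ such that*

$$P(z)\cap\rho\overline B_Y\subseteq P(z')+\ell\|z-z'\|\overline B_Y\quad\text{for all }z,z'\in V.\tag{2.1}$$

Theorems 2.1 and 2.2 take the place of the Extremal Principle. Theorem 2.3 is also used in all the proofs of the multiplier rules in [6].

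Finally, we record an elementary fact. If $C$ is a closed convex cone and $v^*\in\partial d(\cdot,C)(v)$, then

$$v^*\le d(\cdot,C),\qquad \|v^*\|\le1,\qquad \|v^*\|=1\ \text{ if }v\notin C.\tag{2.2}$$

Indeed, $d(\cdot,C)$ is sublinear, so $v^*\le d(\cdot,C)\le\|\cdot\|$ and $v^*(v)=d(v,C)$. Hence $d(v,C)\le v^*(v-c)\le\|v^*\|\|v-c\|$ for all $c\in C$, and we take the infimum over $c$. The choice $C=\{0\}$ covers the norm.

## 3 Domination by a Moving Cone

Let $F:X\rightrightarrows Y$ and $\Omega\subseteq X$. We consider the problem

$$\text{minimize }F(x)\quad\text{subject to }x\in\Omega.$$

Domination is described by a map $K:X\rightrightarrows Y$ or by a map $Q:Y\rightrightarrows Y$, whose values are proper closed convex cones. To treat the two cases together, put

$$\begin{aligned}
&\text{type I:}&& Z:=X,&& P:=K,&& \pi(x,y):=x;\\
&\text{type II:}&& Z:=Y,&& P:=Q,&& \pi(x,y):=y.
\end{aligned}$$

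Write $P_0(z):=P(z)\setminus(-P(z))$. Then

$$te+P(z)\subseteq P_0(z)\quad\text{for all }e\in P_0(z),\ t>0,\tag{3.1}$$

because $te+k\in-P(z)$ with $k\in P(z)$ would give $te\in-P(z)$.

**Definition 3.1** A point $(\bar x,\bar y)\in\operatorname{Gr}F$ with $\bar x\in\Omega$ is a *local nondominated point* (of type I or II, respectively) for $F$ on $\Omega$ if, for some neighborhood $U$ of $\bar x$,

$$\bar y-y\notin P_0(\pi(x,y))\quad\text{for all }x\in\Omega\cap U,\ y\in F(x).\tag{3.2}$$

This is [6, Definition 3.2] in the present notation. We set $\bar z:=\pi(\bar x,\bar y)$.

**Lemma 3.2** *If $P$ satisfies (2.1), then, with $L:=2\ell/\rho$,*

$$d(v,P(z'))\le d(v,P(z))+L\|v\|\,\|z-z'\|\quad\text{for all }v\in Y,\ z,z'\in V.\tag{3.3}$$

*Proof* Both sides are positively homogeneous in $v$, so we may assume $\|v\|=\rho/2$. Points outside $\rho\overline B_Y$ are then farther from $v$ than $0\in P(z)$ is, so $d(v,P(z))=d(v,P(z)\cap\rho\overline B_Y)$. Now (2.1) gives (3.3), since $\ell=L\|v\|$. □

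## 4 Optimality Conditions by Freezing

The assumptions below are exactly those of [6, Theorem 4.2] for type I and of [6, Theorem 4.6] for type II.

**Theorem 4.1** *Let $X,Y$ be Asplund spaces, let $\Omega$, $\operatorname{Gr}F$ and $\operatorname{Gr}P$ be closed, and let $(\bar x,\bar y)$ be a local nondominated point of either type for $F$ on $\Omega$. Assume that:*

*(i) there are $e\in Y$ and a neighborhood $U$ of $\bar x$ such that $e\in P_0(\pi(x,y))$ for all $x\in\Omega\cap U$ and $y\in F(x)$;*

*(ii) $P$ is SNC at $(\bar z,0)$, and either $\Omega$ is SNC at $\bar x$ or $F$ is PSNC at $(\bar x,\bar y)$;*

*(iii) $D^*P(\bar z,0)(0)=\{0\}$ and $D_M^*F(\bar x,\bar y)(0)\cap(-N(\Omega,\bar x))=\{0\}$.*

*Then there is $y^*\in P(\bar z)^+\setminus\{0\}$ such that*

$$0\in D^*F(\bar x,\bar y)(y^*)+N(\Omega,\bar x)\qquad\text{and}\qquad 0\in D^*P(\bar z,0)(y^*).\tag{4.1}$$

*Proof* By (ii), (iii) and Theorem 2.3, the map $P$ satisfies (2.1), and hence (3.3). We may assume that $\|e\|=1$ and that the same $U$ serves in (i) and (3.2).

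Let $M:=\operatorname{Gr}F\times\Omega$ and $\bar w:=(\bar x,\bar y,\bar x)$. For $w=(x,y,u)$, write $\pi(w):=\pi(x,y)$. Fix $r>0$ such that $x\in U$ and $\pi(w)\in V$ whenever $w\in\overline B(\bar w,r)$. For integers $n>2/r$, define

$$f_n(w,z):=\|u-x\|+d\big(\bar y-y-n^{-2}e,\;P(z)\big).$$

For fixed $z$, this function is convex and continuous in $w$.

*Step 1: freezing the cone.* The function $w\mapsto f_n(w,\pi(w))$ is continuous on $M\cap\overline B(\bar w,r)$ by (3.3), and it is at most $n^{-2}$ at $\bar w$. It is positive on this set: at a zero we would have $x=u\in\Omega$ and, by (i) and (3.1), $\bar y-y\in P_0(\pi(w))$, contrary to (3.2).

Theorem 2.1, applied on this set with $t=1/n$, gives a point $w_n\in M$ with $\|w_n-\bar w\|\le1/n$. Put $z_n:=\pi(w_n)$ and $\varepsilon_n:=(1+3L)/n$. For $w\in M\cap\overline B(w_n,1/n)$ we have $\|\bar y-y-n^{-2}e\|\le3/n$, so (3.3) yields

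$$0<f_n(w_n,z_n)\le f_n(w,\pi(w))+\tfrac1n\|w-w_n\|\le f_n(w,z_n)+\varepsilon_n\|w-w_n\|.$$

Thus $w_n$ is a local minimum point on $M$ of the convex function $f_n(\cdot,z_n)+\varepsilon_n\|\cdot-w_n\|$.

*Step 2: the multiplier.* Apply Theorem 2.2 with $\eta\le\varepsilon_n$ so small that $f_n(\cdot,z_n)>0$ on $\overline B(w_n,\eta)$. We get points $(x_n,y_n,u_n)\to\bar w$ in $M$ and subgradients of $f_n(\cdot,z_n)$, taken where this function is positive, whose negatives lie within $2\varepsilon_n$ of $\widehat N(M,(x_n,y_n,u_n))$.

By convex calculus these subgradients have the form $(-x_n^*,y_n^*,x_n^*)$, where $x_n^*$ is a subgradient of the norm and $-y_n^*$ is a subgradient of $d(\cdot,P(z_n))$. Therefore

$$(x_n^*,-y_n^*,-x_n^*)\in\widehat N(\operatorname{Gr}F,(x_n,y_n))\times\widehat N(\Omega,u_n)+2\varepsilon_n\overline B_{(X\times Y\times X)^*}.\tag{4.2}$$

At least one of the two terms of $f_n$ is positive, so (2.2) gives

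$$\max\{\|x_n^*\|,\|y_n^*\|\}=1.\tag{4.3}$$

Along a subsequence, $(x_n^*,y_n^*)\xrightarrow{*}(x^*,y^*)$. By (4.2), $x^*\in D^*F(\bar x,\bar y)(y^*)\cap(-N(\Omega,\bar x))$. This is the first inclusion in (4.1).

*Step 3: its sign.* By (2.2) and (3.3),

$$-y_n^*(k)\le d(k,P(z_n))\le L\|k\|\,\|z-z_n\|\quad\text{for all }z\in V,\ k\in P(z).$$

Taking $z=\bar z$ and letting $n\to\infty$ gives $y^*\in P(\bar z)^+$. For fixed $n$, the right-hand side is $o(\|z-z_n\|+\|k\|)$, so

$$(0,-y_n^*)\in\widehat N(\operatorname{Gr}P,(z_n,0)).\tag{4.4}$$

In the limit, this is the second inclusion in (4.1).

*Step 4: nontriviality.* Suppose $y^*=0$. By (4.4) and the SNC property of $P$, we have $\|y_n^*\|\to0$. Then (4.2) gives $x^*\in D_M^*F(\bar x,\bar y)(0)$, so $x^*=0$ by (iii). Either alternative in (ii), applied to the normals in (4.2), now gives $\|x_n^*\|\to0$. This contradicts (4.3). □

The two theorems of [6] follow at once.

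**Corollary 4.2 ([6, Theorems 4.2 and 4.6])** *Let the assumptions of Theorem 4.1 hold.*

*(I) For type I, there is $y^*\in K(\bar x)^+\setminus\{0\}$ with*
$$0\in D^*F(\bar x,\bar y)(y^*)+D^*K(\bar x,0)(y^*)+N(\Omega,\bar x).$$

*(II) For type II, there are $y^*\in Q(\bar y)^+\setminus\{0\}$ and $v^*\in D^*Q(\bar y,0)(y^*)$ with*
$$0\in D^*F(\bar x,\bar y)(y^*+v^*)+N(\Omega,\bar x).$$

*Proof* For (I), add the two inclusions in (4.1). For (II), take $v^*=0$. □

The rest of this section is not needed for the proof. We first show that $0$ was the only possible choice in the coderivatives of $K$ and $Q$. An instance of this, for a Bishop–Phelps structure, appears in [6, Example 4.13], on the basis of [2, Proposition 3.12].

**Proposition 4.3** *If the cone-valued map $P$ has closed graph and satisfies (2.1), then $D^*P(\bar z,0)(y^*)\subseteq\{0\}$ for every $y^*\in Y^*$.*

*Proof* Let $z\in V$, $(z^*,-k^*)\in\widehat N(\operatorname{Gr}P,(z,k))$, and let $h\in Z$ be a unit vector. For small $t>0$, (3.3) provides $k_t\in P(z+th)$ with $\|k_t-k\|\le L\|k\|t+t^2$. Since $t\,z^*(h)\le k^*(k_t-k)+o(t)$, we obtain $\|z^*\|\le L\|k\|\|k^*\|$. Along the sequences that define $D^*P(\bar z,0)(y^*)$, we have $k_n\to0$ and $(k_n^*)$ is bounded. Hence $z_n^*\to0$. □

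Thus, under the assumptions of Theorem 4.1, both conditions of [6] reduce to the multiplier rule for the fixed cone $P(\bar z)$. Nevertheless, a nondominated point need not be Pareto minimal for that cone, so one cannot simply apply the fixed-cone theorems of [1, 13] to $P(\bar z)$.

**Example 4.4** Let $\Omega=X=\mathbb R$, $Y=\mathbb R^2$, and

$$F(x):=\{(-x,0)\},\qquad K(x):=\{(a,b)\mid a\ge0,\ b\ge|x|a\}.$$

Since $(x,0)\in K(x)$ only for $x=0$, the origin is nondominated of type I. It is not locally Pareto minimal for $K(0)=\mathbb R_+^2$. The map $K$ has the Aubin property around the origin, because $(a,b)\in K(x)$ implies $(a,b+|x-x'|a)\in K(x')$. So Theorem 4.1 applies with $e=(0,1)$, and (4.1) holds with $y^*=(0,1)$.

**Remark 4.5** In [6], the sign of $y^*$ is deduced from the lower semicontinuity of $K$ at $(\bar x,0)$, through [6, Lemma 4.1(ii)]. That property holds for every cone-valued map and is not sufficient by itself. For instance, let $K(0):=\mathbb R_+^2$ and $K(x):=\mathbb R_+\times\{0\}$ for real $x\ne0$. Then $0\in D^*K(0,0)((0,-1))$, although $(0,-1)\notin K(0)^+$. The two theorems of [6] are unaffected, since their assumptions give the Aubin property, which suffices by Step 3.

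**Remark 4.6** Steps 1–3 use (ii) and (iii) only to obtain the Aubin property of $P$. So assume this property directly, and replace (ii) and (iii) by the following conditions:

- $D^*F(\bar x,\bar y)(0)\cap(-N(\Omega,\bar x))=\{0\}$;
- either $F$ is SNC at $(\bar x,\bar y)$, or $\Omega$ is SNC at $\bar x$ and $F^{-1}$ is PSNC at $(\bar y,\bar x)$.

If $y^*=0$, the first condition gives $x^*=0$. The second, together with (4.2), then gives $(x_n^*,y_n^*)\to0$ in norm, contrary to (4.3). This proves the variant in [6, Remark 6.6], without its requirement that the Lipschitz modulus of $Q$ be less than $1$.

## 5 Conclusions

The optimality conditions of [6] for both types of domination follow from one distance penalty and the estimate (3.3). The estimate freezes the cone, gives the sign of the multiplier, and supplies the normals to which the SNC assumption is applied. The reductions between the two types and the openness theorems of [6] have their own interest, but they are not needed for these conditions.

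Proposition 4.3 also shows a limitation of such multiplier rules. When the domination map has the Aubin property around $(\bar z,0)$, its coderivative there contributes only the zero functional. Conditions that reflect how the cone varies must therefore use other information, for example of second order.
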